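\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{te}{Theorem}[section]
\newtheorem{lemma}[te]{Lemma}
\newtheorem{prop}[te]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Am}{\mathbb{A}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short convergence proof for distributed second order methods with idling nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Distributed Quasi Newton method (DQN) with idling, a node takes part in iteration~$k$ only with probability~$p_k$. Krklec Jerinki\'c, Jakoveti\'c, Kreji\'c and Bajovi\'c proved that this method converges in the mean square sense and almost surely if $p_k$ increases to one fast enough, and that the mean square convergence is R-linear if $1-p_k$ decays geometrically. We give a short, self-contained proof of these results. A single scalar random variable, with mean of order $1-p_k$, bounds the whole effect of idling. One use of the descent inequality then gives a recursion from which both boundedness and convergence follow. The argument also proves more. The range of step sizes is over four times wider, $p_k\to1$ suffices for mean square convergence, and summability of $1-p_k$ suffices for almost sure convergence. We show that the summability condition cannot be dropped.
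\end{abstract}

\section{Introduction}

\textbf{Context and motivation}.
When the nodes of a network jointly minimize the sum of their local costs, it can be wasteful to keep all of them working while the iterates are still far from the solution. The idling mechanism of~\cite{DGDSN}, inspired by the growing sample sizes of~\cite{FS}, therefore activates each node with a probability~$p_k$ that starts small and tends to one.

Krklec Jerinki\'c, Jakoveti\'c, Kreji\'c and Bajovi\'c~\cite{KJKB} combined this mechanism with the Distributed Quasi Newton method (DQN) of~\cite{DQN}. Their main theorem \cite[Theorem~IV.4]{KJKB} states that the expected optimality gap contracts at every iteration, up to an additive term of order $1-p_k$, and that the iterates converge in the mean square sense and almost surely. An R-linear rate for geometric schedules follows \cite[Theorem~IV.5]{KJKB}.

The proof in~\cite{KJKB} has five stages: 1)~descent properties of DQN, imported from~\cite{DQN}, where they rest on a block Gershgorin theorem; 2)~a perturbed descent estimate, with two cases according to the size of the error in the search direction; 3)~mean square boundedness of the iterates, shown by a second descent analysis with three families of auxiliary penalty functions; 4)~node-by-node second moment bounds on the errors in the gradient and in the Hessian approximation; and 5)~a convolution lemma and a polynomial rate, followed by the Markov inequality and the Borel--Cantelli lemma. The authors single out stages 3 and~4 as the main difficulty relative to first order methods.

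\textbf{Contributions}.
We prove both theorems directly, using no result from~\cite{KJKB} or~\cite{DQN}. The proof rests on three observations.

First, the matrix that scales the gradient has a uniformly positive definite symmetric part, whichever nodes are idle, and one norm estimate shows this. It need not be compared with the matrix of standard DQN, so only the error in the gradient matters.

Second, this error is at most a scalar $\eta_k$, which depends on the current activations only, times a Lipschitz function of the iterate. The square of that function is bounded by an affine function of the optimality gap. Hence no bound on the iterates is needed in advance.

Third, idling errors are large but rare, so already the \emph{first} moment of $\eta_k$ is $O(1-p_k)$. The cross term between the gradient and its error can then be bounded crudely, with no case distinction and no loss in the contraction factor.

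As a result, stages 1, 2 and~4 reduce to two short lemmas, stage~3 to one line, and stage~5 to taking a limit and a sum. The hypotheses become weaker as well. The sequence $\{p_k\}$ need not be monotone or converge at a prescribed rate, and the admissible step sizes are larger and do not depend on~$\{p_k\}$.

\textbf{Brief literature review}.
Reference~\cite{DGDSN} analyzes idling for a projected gradient method on a compact set, where the iterates are bounded automatically. Reference~\cite{MW} studies a Network Newton method with one active node at a time. Reference~\cite{Fodor} places first and second order methods with sparsified communications in a common framework, and proves R-linear convergence for a variant with unidirectional communications. We know of no proof of the two theorems above other than that of~\cite{KJKB}.

Gradient errors that may grow with the gradient or with the optimality gap are a classical subject; see, e.g., \cite{BT} and, more recently, \cite{AS,Zoo}. Closest to our argument is the proof of Theorem~3.1 by Friedlander and Schmidt~\cite{FS}. For a centralized method, they bound the squared sampling error by a vanishing multiple of an affine function of the gap, and obtain a recursion of the same form as~\eqref{rec} below. We take this idea from them. In their setting the cross term cancels exactly, which it does not do for the random, nonsymmetric scaling considered here.

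Other ingredients come from~\cite{KJKB,DQN}. The bounds in Lemma~\ref{bounds}(a) are those of \cite[Theorem~3.2, Lemma~3.1]{DQN} and \cite[Theorem~IV.1]{KJKB}; we only give a direct derivation. The factorization~\eqref{update} of the step, and a union bound on the event that some node is idle, both appear inside the boundedness proof of~\cite{KJKB}. Our point is that, applied to the original penalty function, they yield the entire theorem.

\textbf{Paper organization}.
Sections~II and~III set up the problem and the algorithm. Section~IV contains the complete proof. Section~V adds two extensions, and Section~VI concludes.

\section{Model and preliminaries}

Subsection~II-A recalls the model of~\cite{KJKB}, and Subsection~II-B the DQN iteration. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $I$ and $\II$ for the identity matrices of orders $p$ and~$np$. We repeatedly use the \emph{row sum bound}: the spectral norm of a symmetric matrix is at most its largest absolute row sum.

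\subsection{Optimization--network model}

Node $i\in\{1,\dots,n\}$ holds a cost $f_i:\RR^p\to\RR$, and the common goal is to minimize $\sum_i f_i$.

\noindent\textbf{Assumption A1.}
The $f_i$ are of class $C^2$, and $\mu I\preceq\nabla^2f_i\preceq LI$ on $\RR^p$, where $0<\mu\le L<\infty$.

\noindent\textbf{Assumption A2.}
The nodes form a simple, undirected, connected graph with edge set~$\mathcal E$.

\noindent\textbf{Assumption A3.}
The weight matrix $W=[w_{ij}]$ is symmetric and stochastic. For $i\ne j$, we have $w_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$. The diagonal entries satisfy $0<w_{\min}\le w_{ii}\le w_{\max}<1$.

For $x\in\RR^{np}$ with blocks $x_i\in\RR^p$, put $F(x)=\sum_if_i(x_i)$, and let $\ZZ=W\otimes I$. Given $\alpha>0$, the methods below minimize the penalty function
\[
\Phi(x)=\alpha F(x)+\tfrac12x^T(\II-\ZZ)x .
\]
The row sum bound gives $\|\ZZ\|\le1$ and $\|\II-\ZZ\|\le2(1-w_{\min})$. Thus $\mu_\Phi\II\preceq\nabla^2\Phi\preceq L_\Phi\II$, with
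\[
\mu_\Phi=\alpha\mu,\qquad L_\Phi=\alpha L+2(1-w_{\min}).
\]
Let $x^*$ be the minimizer of $\Phi$, and let $V(x)=\Phi(x)-\Phi(x^*)$ be the optimality gap. Taylor's formula gives the standard inequalities
\begin{gather}
V(x+d)\le V(x)+\nabla\Phi(x)^Td+\frac{L_\Phi}{2}\|d\|^2,\label{descent}\\
\frac{\mu_\Phi}{2}\|x-x^*\|^2\le V(x)\le\frac{1}{2\mu_\Phi}\|\nabla\Phi(x)\|^2,\label{sc}
\end{gather}
for all $x,d\in\RR^{np}$; see, e.g., \cite[(1.11), (2.2a), (2.4)]{FS}.

\subsection{Algorithm DQN}

Fix $\theta\ge0$, and let $\ZZ_d$ be the diagonal part of~$\ZZ$. DQN~\cite{DQN} uses the splitting $\nabla^2\Phi(x)=\Am(x)-\GG$, where
\begin{align*}
\Am(x)&=\alpha\nabla^2F(x)+(1+\theta)(\II-\ZZ_d),\\
\GG&=\ZZ-\ZZ_d+\theta(\II-\ZZ_d).
\end{align*}
It moves from $x$ along $-(\II-\LL\GG)\Am(x)^{-1}\nabla\Phi(x)$, where $\LL$ is a diagonal tuning matrix. By A1 and A3,
\begin{equation}\label{A}
a_-\II\preceq\Am(x)\preceq a_+\II,
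\end{equation}
where
\begin{align*}
a_-&=\alpha\mu+(1+\theta)(1-w_{\max}),\\
a_+&=\alpha L+(1+\theta)(1-w_{\min}).
\end{align*}

\section{Algorithm DQN with idling}

Subsection~III-A describes the random activations, and Subsection~III-B states the method and its parameter ranges.

\subsection{Idling mechanism}

Let $\xi_i^k\in\{0,1\}$, $i=1,\dots,n$, $k\ge0$, be independent random variables with $P(\xi_i^k=1)=p_k$. Node $i$ works at iteration $k$ if and only if $\xi_i^k=1$. Put $\xi^k=(\xi_1^k,\dots,\xi_n^k)$ and $u_k=1-p_k$. Reference~\cite{KJKB} assumes the following.

\noindent\textbf{Assumption A4.}
The sequence $\{p_k\}$ is non-decreasing, $p_k\ge p_{\min}>0$, and $u_k\le\CC_{\mathrm u}/(k+1)^{1+\zeta}$ for some $\CC_{\mathrm u},\zeta>0$.

\emph{Throughout the paper we assume only that $p_k\ge p_{\min}>0$.} Further conditions on $\{p_k\}$ are stated where they are needed.

A link is used only when both of its endpoints work. Accordingly, let $W^k$ have entries $w_{ij}^k=w_{ij}\xi_i^k\xi_j^k$ for $i\ne j$, and $w_{ii}^k=1-\sum_{j\ne i}w_{ij}^k\ge w_{ii}$. Define
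\begin{gather*}
\YY_k=\mathrm{diag}(\xi^k)\otimes I,\qquad \ZZ^k=W^k\otimes I,\\
\GG^k=\ZZ^k-\ZZ_d^k+\theta(\II-\ZZ_d^k),
\end{gather*}
where $\ZZ^k_d$ is the diagonal part of $\ZZ^k$. The matrices $\ZZ^k$ and $\GG^k$ are symmetric and entrywise nonnegative, with row sums $1$ and $(1+\theta)(1-w_{ii}^k)$, respectively. Hence
\begin{equation}\label{G}
\|\ZZ^k\|\le1,\qquad\|\GG^k\|\le\CC_{\mathrm G}:=(1+\theta)(1-w_{\min}).
\end{equation}

\subsection{DQN with idling}

The following is Algorithm~4 of~\cite{KJKB}, where its distributed implementation can also be found.

\medskip
\noindent\textbf{Algorithm 1: DQN with idling}\\
Start from a deterministic $x^0\in\RR^{np}$. For $k=0,1,\dots$:
\begin{itemize}
\item[(1)] Draw $\xi^k$ and form the inexact gradient
\[
y^k=\frac{\alpha}{p_k}\YY_k\nabla F(x^k)+(\II-\ZZ^k)x^k .
\]
\item[(2)] Pick a diagonal $\LL_k$ with $\|\LL_k\|\le\rho$, and form the scaling matrix
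\[
\Sm_k=(\II-\LL_k\GG^k)\Am(x^k)^{-1}.
\]
\item[(3)] Update
\begin{equation}\label{update}
x^{k+1}=x^k-\eps\,\Sm_ky^k .
\end{equation}
\end{itemize}
\medskip

The choice of $\LL_k$ may depend on past and current activations, but not on future ones. Thus $x^k$ is independent of~$\xi^k$.

Fix any $\delta\in(0,1/a_+)$, and put $\beta=(1+\rho\,\CC_{\mathrm G})/a_-$. We require the safeguard $\rho$ and the step size $\eps$ to satisfy
\begin{equation}\label{par}
0\le\rho\le\frac{a_-}{\CC_{\mathrm G}}\Big(\frac1{a_+}-\delta\Big),\qquad
0<\eps<\frac{2\delta}{L_\Phi\beta^2}.
\end{equation}
The contraction factor will be
\[
\nu=1-\mu_\Phi\,\eps\,(2\delta-\eps L_\Phi\beta^2).
\]
We have $\nu<1$ by~\eqref{par}. Also, $\nu\ge1-\mu_\Phi\delta^2/(L_\Phi\beta^2)>0$, because $\delta<1/a_+\le\beta$ and $\mu_\Phi\le L_\Phi$.

\section{Convergence analysis}

Subsection~IV-A bounds the two factors $\Sm_k$ and $y^k$ of the search direction. Subsection~IV-B inserts these bounds into~\eqref{descent} to get a recursion for
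\[
v_k=E\big(V(x^k)\big)=E\big(\Phi(x^k)-\Phi(x^*)\big).
\]
Subsection~IV-C reads off the main results.

\subsection{Bounds on the search direction}

We measure the amount of idling, and the size of the terms it acts on, by
\[
\eta_k=\max_{1\le i\le n}\Big|\frac{\xi_i^k}{p_k}-1\Big|,\qquad
h(x)=\alpha\|\nabla F(x)\|+2\|x\| .
\]
By A1, $h(x)\le h(x^*)+(\alpha L+2)\|x-x^*\|$. So \eqref{sc} and the Cauchy--Schwarz inequality give
\begin{equation}\label{h}
h(x)^2\le\CC_{\mathrm h}\,(1+V(x)),
\end{equation}
where $\CC_{\mathrm h}=h(x^*)^2+2(\alpha L+2)^2/\mu_\Phi$.

\begin{lemma}\label{bounds}
Assume A1--A3 and~\eqref{par}. Put $g^k=\nabla\Phi(x^k)$ and $e^k=y^k-g^k$. Then, for all $k$:
\begin{itemize}
\item[(a)] $\|\Sm_k\|\le\beta$, and $z^T\Sm_kz\ge\delta\|z\|^2$ for all $z\in\RR^{np}$;
\item[(b)] $\|g^k\|\le h(x^k)$ and $\|e^k\|\le\eta_kh(x^k)$;
\item[(c)] $\eta_k\le1/p_{\min}$ and $E(\eta_k)\le2nu_k$.
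\end{itemize}
\end{lemma}

{\em Proof.}
(a) By \eqref{A}, \eqref{G} and \eqref{par},
\[
\|\Sm_k-\Am(x^k)^{-1}\|\le\rho\,\CC_{\mathrm G}/a_-\le1/a_+-\delta .
\]
Both claims follow, since $\Am(x^k)^{-1}$ is symmetric with eigenvalues in $[1/a_+,1/a_-]$.

(b) We have
\begin{align*}
g^k&=\alpha\nabla F(x^k)+(\II-\ZZ)x^k,\\
e^k&=\alpha\,(\YY_k/p_k-\II)\nabla F(x^k)+(\ZZ-\ZZ^k)x^k .
\end{align*}
Here $\|\II-\ZZ\|\le2$ and $\|\YY_k/p_k-\II\|=\eta_k$. Moreover, $\|\ZZ-\ZZ^k\|\le2\eta_k$. Indeed, $\ZZ^k=\ZZ$ if no node is idle, and otherwise $\eta_k\ge1$ while $\|\ZZ\|,\|\ZZ^k\|\le1$.

(c) The variable $|\xi_i^k/p_k-1|$ equals $1$ with probability $u_k$, and $u_k/p_k$ with probability~$p_k$. So it is at most $1/p_{\min}$ and has mean~$2u_k$. Finally, $\eta_k$ is at most the sum of these $n$ variables.
$\Box$

\subsection{A recursion for the expected gap}

\begin{lemma}\label{step}
Assume A1--A3 and~\eqref{par}. There is a constant $\CC>0$ such that, for all~$k$,
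\begin{equation}\label{rec}
v_{k+1}\le\nu\,v_k+\CC\,u_k\,(1+v_k).
\end{equation}
In particular, every $v_k$ is finite.
\end{lemma}

{\em Proof.}
Apply \eqref{descent} with $d=-\eps\Sm_k(g^k+e^k)$. By Lemma~\ref{bounds}(a),
\begin{align*}
V(x^{k+1})\le{}&V(x^k)-\eps\delta\|g^k\|^2+\eps\beta\|g^k\|\|e^k\|\\
&+\tfrac12L_\Phi\eps^2\beta^2\big(\|g^k\|+\|e^k\|\big)^2 .
\end{align*}
Expand the square. By~\eqref{sc}, the terms without $e^k$ add up to
\[
V(x^k)-\frac{1-\nu}{2\mu_\Phi}\|g^k\|^2\le\nu V(x^k).
\]
For the other terms, Lemma~\ref{bounds}(b),(c) gives
\[
\|g^k\|\|e^k\|\le\eta_kh(x^k)^2,\qquad\|e^k\|^2\le\eta_kh(x^k)^2/p_{\min}.
\]
With \eqref{h}, we get
\[
V(x^{k+1})\le\nu V(x^k)+\CC_0\,\eta_k\,\big(1+V(x^k)\big),
\]
where $\CC_0=\CC_{\mathrm h}\big[\eps\beta+L_\Phi\eps^2\beta^2(1+1/(2p_{\min}))\big]$. Now take expectations. Since $\eta_k$ is independent of $x^k$ and $E(\eta_k)\le2nu_k$, this gives \eqref{rec} with $\CC=2n\,\CC_0$.
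$\Box$

\subsection{Main results}

\begin{te}\label{main}
Assume A1--A3 and~\eqref{par}, and let $p_k\to1$. Then there is a constant $\CC_\Phi>0$ such that, for all~$k$,
\begin{multline}\label{mainrec}
E\big(\Phi(x^{k+1})-\Phi(x^*)\big)\\
\le\nu\,E\big(\Phi(x^k)-\Phi(x^*)\big)+\CC_\Phi(1-p_k),
\end{multline}
and $E(\|x^k-x^*\|^2)\to0$. If $\sum_k(1-p_k)<\infty$, then also $x^k\to x^*$ almost surely. In particular, all three conclusions hold when $\{p_k\}$ satisfies A4.
\end{te}

{\em Proof.}
Choose $K$ such that $\CC u_k\le(1-\nu)/2$ for $k\ge K$. For these~$k$, \eqref{rec} gives
\[
v_{k+1}\le\nu v_k+(1-\nu)\frac{1+v_k}{2}\le\max\{1,v_k\}.
\]
Hence $v_k\le M:=\max\{1,v_0,\dots,v_K\}$ for all $k$, and \eqref{rec} implies \eqref{mainrec} with $\CC_\Phi=\CC(1+M)$.

By \eqref{mainrec}, the finite number $\ell=\limsup_kv_k$ satisfies $\ell\le\nu\ell$. So $v_k\to0$, and \eqref{sc} gives mean square convergence.

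Finally, summing \eqref{mainrec} shows that, for every $N$,
\[
(1-\nu)\sum_{k=0}^Nv_k\le v_0+\CC_\Phi\sum_{k=0}^\infty u_k .
\]
If the right side is finite, then $\sum_kV(x^k)$ has finite expectation and is therefore almost surely finite. Thus $V(x^k)\to0$, and by \eqref{sc} $x^k\to x^*$, almost surely.
$\Box$

\begin{te}\label{rate}
Assume A1--A3 and~\eqref{par}. Let $p_k=1-\sigma^{k+1}$ with $\sigma\in(0,1)$, and put $\tau=\max\{\nu,\sigma\}<1$. Then
\[
E\big(\|x^k-x^*\|^2\big)\le\frac{2}{\mu_\Phi}\,(v_0+k\,\CC_\Phi)\,\tau^k ,
\]
so the mean square convergence is R-linear.
\end{te}

{\em Proof.}
Iterating \eqref{mainrec} gives
\[
v_k\le\nu^kv_0+\CC_\Phi\sum_{t=1}^k\nu^{k-t}\sigma^t\le(v_0+k\,\CC_\Phi)\tau^k,
\]
and the claim follows from~\eqref{sc}.
$\Box$

\medskip
\textbf{Remark}.
Theorems~\ref{main} and~\ref{rate} contain Theorems~IV.4 and~IV.5 of~\cite{KJKB}, respectively. The constants $\delta$, $\beta$, $\mu_\Phi$ and $L_\Phi$ are the same in both papers. The threshold $\overline\rho_{idl}$ of~\cite{KJKB} is at most $\overline\rho_{DQN}$, which is exactly the bound on $\rho$ in~\eqref{par}. The step size threshold there satisfies
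\[
\overline\eps_{idl}\le\frac{\delta-q}{2L_\Phi(\beta^2+q^2)}<\frac14\cdot\frac{2\delta}{L_\Phi\beta^2},
\]
where $q\in(0,\delta)$ is an auxiliary parameter. The contraction factor obtained there, $1-\mu_\Phi\eps\big(\delta-q-\eps L_\Phi(\beta^2+q^2)\big)$, is larger than our~$\nu$. The constant $\CC_\Phi$ is unspecified in the statement of~\cite{KJKB}, and we have not tried to optimize it.

\section{Extensions: persisting and slowly vanishing idling}

This section is not needed for the results above. We first let $p_k$ stay away from one. Put $\bar u=1-p_{\min}$, and suppose that $\kappa:=\nu+\CC\bar u<1$. Since $\CC$ decreases as $p_{\min}$ grows, this holds whenever $p_{\min}$ is close enough to one. Then \eqref{rec} gives $v_{k+1}\le\kappa v_k+\CC\bar u$, and therefore
\[
E\big(\|x^k-x^*\|^2\big)\le\frac{2}{\mu_\Phi}\Big(\kappa^kv_0+\frac{\CC\,(1-p_{\min})}{1-\kappa}\Big).
\]
A bound of this type is derived in \cite[Section~V]{KJKB} for any $p_{\min}$, under the additional hypothesis that the iterates are mean square bounded. When $\kappa<1$, that hypothesis is thus unnecessary.

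We next show that, when $p_k\to1$, the summability condition in Theorem~\ref{main} is necessary for almost sure convergence, unless every node can solve the problem alone.

\begin{prop}
Assume A1--A3 and~\eqref{par}, and suppose that the $f_i$ have no common minimizer. If $p_k\to1$ and $\sum_ku_k=\infty$, then $P(x^k\to x^*)=0$.
\end{prop}

{\em Proof.}
If all blocks of $x^*$ were equal, then $\alpha\nabla F(x^*)=\nabla\Phi(x^*)=0$, and the $f_i$ would have a common minimizer. So, by A2, some edge $\{i,j\}$ has $x_i^*\ne x_j^*$.

Let $B_k$ be the event that $j$ is the only idle node at iteration~$k$. These events are independent, and $P(B_k)\ge u_kp_{\min}^{n-1}$. By the second Borel--Cantelli lemma, almost surely infinitely many of them occur. On $B_k$, the $i$-th block of $y^k$ is
\[
y_i^k=g_i^k+\frac{\alpha u_k}{p_k}\nabla f_i(x_i^k)-w_{ij}(x_i^k-x_j^k).
\]
If $x^k\to x^*$, then $y_i^k\to-w_{ij}(x_i^*-x_j^*)\ne0$ along these~$k$. But Lemma~\ref{bounds}(a) gives $\eps\delta\|y^k\|\le\|x^{k+1}-x^k\|\to0$, a contradiction.
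$\Box$

\section{Conclusion}

The convergence theorems of~\cite{KJKB} for DQN with idling follow from the single recursion~\eqref{rec}, with no separate analysis of the boundedness of the iterates. The proof uses the second order structure only through Lemma~\ref{bounds}(a), so it applies to any scaling matrices that satisfy those two bounds. Section~IV also never uses independence across nodes, so the main results remain valid when the activations within an iteration are correlated. The argument does not settle whether the iterates stay mean square bounded under strong persisting idling, where $\kappa\ge1$.

\end{document}
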